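# Homoscedasticity tests for regressions with infinite variance designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit of the coefficient of variation statistic for homoscedasticity when the design has i.i.d. entries with tail index $\alpha\in(0,2)$. The limit is explicit. It holds under homoscedasticity and heteroscedasticity, and for all dimensions from $p=1$ to $p=n-1$. It rests on a limit law for the diagonal of the residual projection and a closed formula for the power sums of its entries. We also obtain the exact asymptotic size of the test calibrated for normal designs.

**Keywords.** Homoscedasticity, design matrix, leverage, stable law, high-dimensional regression.

## 1. Introduction

### 1.1. A brief review of the coefficient of variation test

Consider the linear model
$$Y=X\beta+\varepsilon,\qquad \varepsilon_i=\sigma_i\xi_i,\quad i=1,\dots,n,$$
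with an $n\times p$ design $X$, and the hypothesis $H_0:\sigma_1=\dots=\sigma_n$. Let $P=(p_{ij})$ be the orthogonal projection onto $\ker X'$, so that the residual vector is $\hat\varepsilon=P\varepsilon$. The tests of Breusch and Pagan [11] and White [20] were developed for fixed $p$. For large $p$, Li and Yao [15] proposed the statistic
$$T=\frac{n\sum_i\hat\varepsilon_i^4}{(\sum_i\hat\varepsilon_i^2)^2}-1 .$$
For normal designs and errors they compare $\sqrt n(T-2)$ with $N(0,24)$.

Bai, Pan and Yin [4] studied $T$ for fixed designs with $p/n\to y<1$. Their centering depends on the design through $\sum_ip_{ii}^2$ and $\sum_{i,j}p_{ij}^4$. Their simulations show that the first sum is far from its normal-design value when the entries of $X$ follow the $F(1,2)$ law. They also show that the test of [15] loses its size under Cauchy and $F(3,2)$ designs. All three laws have infinite variance. This raises the question of what $T$ converges to for such designs.

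Several results on heavy-tailed matrices are relevant.

- The limiting spectrum of $XX'$ is due to Belinschi, Dembo and Guionnet [6]. Takanami, Takahashi and Kabashima [18] analyse regularized regression with symmetric stable covariates when $p$ and $n$ are proportional.
- Bordenave, Caputo and Chafaï [8] showed that the diagonal resolvent entries of symmetric Lévy matrices, on the imaginary axis, are described by a positive stable law. Local laws were developed in [9], and for square non-symmetric matrices in [16].
- Aggarwal, Lopatto and Marcinek [2] proved that a squared entry of the median eigenvector behaves like a squared normal variable divided by a stable one. They treat symmetric matrices, a class of symmetric entry laws, and all but countably many $\alpha$.
- For sub-Gaussian entries, Nguyen and Vu [17] showed that the normal vector of a random hyperplane is asymptotically Gaussian.

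In this paper we answer the question for every $\alpha\in(0,2)$ and every $p<n$, with no symmetry or centering assumption on the design. For $0<y<1$, the law of $p_{ii}$ is the one suggested by the equations of [6, 8]. The main new points are that the off-diagonal entries of $P$ can also be summed in closed form, and that $n-p$ may be as small as one.

Section 2 states the theorems and compares them with the simulations in [4]. Section 3 contains the proofs.

## 2. Main Theorems and Numerical Comparisons

### 2.1. The main theorems

Put $m=n-p$. We use two conditions.

**(A)** The entries of $X$ are i.i.d. copies of a variable $x$ for which $\Pr(|x|>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. Moreover $1\le p<n$ and $p/n\to y\in[0,1]$.

**(B)** The $\xi_i$ are i.i.d. and independent of $X$, with mean 0, variance 1 and fourth moment $M_4<\infty$. The $\sigma_i\ge0$ are nonrandom. Their empirical distribution converges, together with its fourth moment, to the law of a variable $\sigma$ with $E\sigma^2>0$.

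Write $\nu=M_4E\sigma^4/(E\sigma^2)^2-3$. Under $H_0$ this is the fourth cumulant of $\xi_1$.

Let $\gamma=\alpha/2$, and let $S>0$ satisfy $Ee^{-sS}=e^{-s^\gamma}$, so that $ES^{-a}=\Gamma(1+a/\gamma)/\Gamma(1+a)$ for $a>0$. Define
$$W_y=\frac1{1-y+cS},$$
where $c=c(y)\ge0$ is the unique number for which $EW_y=1$. Set
$$J_a=\int_0^\infty s^ae^{-(1-y)s-(cs)^\gamma}\,ds .$$
Then $EW_y^a=J_{a-1}/\Gamma(a)$. For $q>1$ put
$$\rho_q=\frac{\Gamma(1+\gamma)\Gamma(q-\gamma)}{\Gamma(1-\gamma)\Gamma(q+\gamma)},\qquad
\kappa_q=\frac1{\Gamma(2q)}\left(J_{2q-1}+\frac{\rho_q^2c^\gamma J_{q+\gamma-1}^2}{J_{\gamma-1}-\rho_q^2c^\gamma J_{2\gamma-1}}\right).$$
In particular $\rho_2=(2-\alpha)/(2+\alpha)$. The denominator is positive, because $\rho_q<1$ and integration by parts gives
$$\gamma J_{\gamma-1}=(1-y)J_\gamma+\gamma c^\gamma J_{2\gamma-1}.\tag{2.1}$$

**Theorem 2.1.** *Under (A) and (B),*
$$T\longrightarrow 3J_1-1+\nu(1-y)^2\kappa_2\quad\text{in probability.}$$
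*For $y=1$ the limit equals $\dfrac{3\Gamma(1+4/\alpha)}{2\Gamma(1+2/\alpha)^2}-1$, whether or not $n-p$ tends to infinity.*

This follows from a description of $P$ itself. Let $H=(h_{ij})=I-P$ be the hat matrix.

**Theorem 2.2.** *Under (A), the following limits hold in probability.*

*(i) If $m\to\infty$, the empirical distribution of the $np_{ii}/m$ converges, with all moments, to the law of $W_y$.*

*(ii) If $y<1$, then for every real $q>1$,*
$$\frac1n\sum_{i,j}|p_{ij}|^{2q}\longrightarrow(1-y)^{2q}\kappa_q .$$

*(iii) Let $m$ be fixed, and let the columns of $Q$ be an orthonormal basis of $\ker X'$. The empirical distribution of the rows of $\sqrt nQ$ converges, with all moments, to the law of $\sqrt{W_1}\,\mathbf g$, where $\mathbf g\sim N(0,I_m)$ is independent of $W_1$.*

*(iv) If $y=0$ and $p\to\infty$, then $p^{-1}\sum_ih_{ii}^2\to1-\gamma$.*

**Theorem 2.3.** *Assume (A), $H_0$ and normal errors. If $p/\sqrt n\to\lambda\in[0,\infty]$, then for each real $z_0$,*
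$$\Pr\left(\sqrt{n/24}\,(T-2)>z_0\right)\longrightarrow1-\Phi\left(z_0-\sqrt{3/8}\,(1-\alpha/2)\lambda\right).$$

Thus the test of [15] keeps its size under these designs exactly when $p=o(\sqrt n)$.

**Remark 2.4.** For $y<1$, heteroscedasticity raises the limit of $T$ by
$$M_4\,\frac{\operatorname{Var}(\sigma^2)}{(E\sigma^2)^2}\,(1-y)^2\kappa_2 .$$
For a normal design the same expression holds with $\kappa_2$ replaced by 1. Since $\kappa_2\ge EW_y^4>1$ when $y>0$, heavy tails enlarge the gap between the two hypotheses. Condition (B) does not cover variances that depend on $X$.

**Remark 2.5.** By (2.1) and the identity $1=(1-y)J_1+\gamma c^\gamma J_\gamma$, the limit in (ii) tends to $1-y=\lim n^{-1}\sum p_{ij}^2$ as $q\downarrow1$. Hence the entries with $|p_{ij}|\le\delta$ carry a vanishing share of $\sum p_{ij}^2$ as $n\to\infty$ and then $\delta\to0$. For a normal design their share is $y$.

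### 2.2. Some numerical comparisons

The laws $F(1,2)$, $F(3,2)$ and $t(1)$ all have $\alpha=1$. In this case $S=1/(2N^2)$ with $N$ standard normal. For $0<y<1$, the limit law of $p_{ii}$ is that of $N^2/(N^2+t^2)$, where $t(1-\Phi(t))=y\Phi'(t)$. Consequently
$$\frac1n\sum_ip_{ii}^2\to1-\frac32y+\frac12(1-y)t^2 .$$
For $n=1000$ and $p=200$ we get $t\approx0.1837$ and $\sum_ip_{ii}^2\approx713.5$. The simulated value for $F(1,2)$ in [4, Table 1] is 712.5, against 640.3 for a normal design. As $p/n\to1$, the statistic tends to 8 instead of 2.

The next table compares Theorem 2.3, taking $\lambda=p/\sqrt n$, with the empirical sizes in [4, Table 2]. Here $n=512$ and the nominal level is 0.05.

| $p$ | 4 | 16 | 64 | 128 | 256 | 384 |
|---|---|---|---|---|---|---|
| Theorem 2.3 | 0.056 | 0.077 | 0.218 | 0.535 | 0.966 | 1.000 |
| $t(1)$ design | 0.060 | 0.081 | 0.225 | 0.559 | 0.987 | 1.000 |
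| $F(3,2)$ design | 0.060 | 0.082 | 0.231 | 0.578 | 0.991 | 1.000 |

## 3. Proof of the Main Theorems

We first study quadratic forms in heavy-tailed vectors. These give a description of the resolvent at every scale $\eta\gg1/n$, from which we derive Theorem 2.2. Theorems 2.1 and 2.3 are proved last.

By Komlós [14], a square matrix with i.i.d. nondegenerate entries is nonsingular with probability tending to one. Hence $P$ has rank $m$ with probability tending to one. We use Karamata's theorem and Potter's bounds from [7], and the Efron–Stein, Gaussian Poincaré and Talagrand inequalities from [10]. The letters $C,c_0,c_1$ denote positive constants that may change.

### 3.1. Quadratic forms

Choose $a_n=n^{1/\alpha+o(1)}$ with $n\Pr(|x|>a_n)\to1/\Gamma(1-\gamma)$. Put
$$\mu_n=Ex1_{\{|x|\le a_n\}},\qquad z=(x-\mu_n)/a_n .$$
As $t\to\infty$, we have $Ex^21_{\{|x|\le t\}}\asymp t^2\Pr(|x|>t)$. The square of the truncated mean is of smaller order, because $Ex^2=\infty$. Therefore $n\mu_n^2/a_n^2\to0$, and
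$$n\Pr(z^2>t)\to\frac{t^{-\gamma}}{\Gamma(1-\gamma)},\qquad\limsup_n nEz^21_{\{|z|\le\delta\}}\le C\delta^{2-\alpha}.\tag{3.1}$$
It follows that, locally uniformly in $t\ge0$ and for $q>1$,
$$nE(1-e^{-tz^2})\to t^\gamma,\qquad nE(tz^2)^qe^{-tz^2}\to d_qt^\gamma,\qquad d_q=\frac{\gamma\Gamma(q-\gamma)}{\Gamma(1-\gamma)}.\tag{3.2}$$

Below, $\mathbf z$ is a vector of at most $n$ independent copies of $z$, and $B=(b_{jk})$ is a nonrandom positive semidefinite matrix. The first lemma is of a familiar type; compare [6, 12].

**Lemma 3.1.** *Suppose $\operatorname{tr}B=O(n)$ and $\|B\|=o(n)$, and put $u=n^{-1}\sum b_{jj}^\gamma$. Then $\mathbf z'B\mathbf z-\sum b_{jj}z_j^2\to0$ in probability. Moreover $Ef(\mathbf z'B\mathbf z)-Ef(u^{1/\gamma}S)\to0$ for bounded continuous $f$.*

*Proof.* For $L\ge1$ let $\bar z_j=z_j1_{\{|x_j|\le La_n\}}$. Then
$$\Pr(\bar{\mathbf z}\ne\mathbf z)\le CL^{-\alpha}+o(1),\qquad |E\bar z_j|+E\bar z_j^2\le C_L/n .\tag{3.3}$$
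Let $B_0$ be the off-diagonal part of $B$. Splitting $\bar{\mathbf z}$ into its mean and its centered part gives
$$E(\bar{\mathbf z}'B_0\bar{\mathbf z})^2\le C_Ln^{-2}(\|B\|^2+\operatorname{tr}B^2)\to0 .$$
This proves the first claim.

The function $\psi_n(t)=-n\log Ee^{-tz^2}$ is concave, vanishes at 0, and converges locally uniformly to $t^\gamma$. Since $\gamma<1$, it follows that $\sup_t|\psi_n(t)-t^\gamma|/(1+t)\to0$. Hence
$$-\log Ee^{-s\sum b_{jj}z_j^2}=n^{-1}\sum_j\psi_n(sb_{jj})=s^\gamma u+o(1).$$
As $u$ is bounded, the second claim follows along subsequences. ∎

The next lemma uses the Gaussian linearization of [9].

**Lemma 3.2.** *Fix $a,\delta>0$. There are $C$ and $\ell_0$ with the following property. Suppose that $\ell_0/n\le\eta\le1$, that $\|B\|\le1/\eta$, and that at least $\delta n$ of the $b_{jj}$ lie in $[\delta,1/\delta]$. Then for every nonrandom vector $\mathbf b$,*
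$$E\big(\eta+(\mathbf z+\mathbf b)'B(\mathbf z+\mathbf b)\big)^{-a}\le C .$$

*Proof.* Let $x^*$ be an independent copy of $x$. Restrict the expectation to the event $\{1/4<|tx|\le1/2,\ |tx^*|\le1/8\}$. For small $|t|$ this gives
$$1-|Ee^{itx}|^2=E\big(1-\cos t(x-x^*)\big)\ge c_0\Pr(|x|>1/|t|).$$
By Potter's bounds,
$$|Ee^{itz}|\le\exp(-c_1|t|^\gamma/n)\qquad\text{for }1\le|t|\le c_0a_n.\tag{3.4}$$

Let $\mathcal J$ index the diagonal entries in the hypothesis. Let $w\sim N(0,B)$, and write $w_j=v_j'\mathbf g$, where the $v_j$ are the columns of $B^{1/2}$. Fix an integer $r>4a$.

The projections of the $v_j$ onto a subspace of dimension less than $r$ have total squared length at most $r/\eta$. So, if $\ell_0\ge8r/\delta^2$, at most $|\mathcal J|/4$ of the $v_j$ with $j\in\mathcal J$ are within distance $\sqrt{\delta/2}$ of that subspace.

Call an ordered $r$-tuple *separated* if each of its vectors is farther than $\sqrt{\delta/2}$ from the span of the preceding ones. Every subset of $\mathcal J$ of size at least $|\mathcal J|/2$ contains at least $(|\mathcal J|/4)^r$ separated tuples. For one such tuple, all $r$ values $|w_j|$ are below $t$ with probability at most $Ct^r$. Markov's inequality, applied to the number of such tuples, gives
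$$\Pr\big(|w_j|<t\text{ for at least half of }\mathcal J\big)\le Ct^r.\tag{3.5}$$

Choose $\theta>0$ with $1/2+2\theta<1/\alpha$. Put $F=(\mathbf z+\mathbf b)'B(\mathbf z+\mathbf b)$. Then
$$Ee^{-sF}\le E_w\prod_{j\in\mathcal J}\big|E_ze^{i\sqrt{2s}\,w_jz}\big| .$$
For $1\le s\le n^{1+\theta}$, apply (3.5) with $t=s^{-1/4}$, and apply (3.4) on the event $\max_{\mathcal J}|w_j|\le n^\theta$. We obtain
$$Ee^{-sF}\le Cs^{-r/4}+2ne^{-\delta n^{2\theta}/2}+e^{-c_1\delta s^{\gamma/4}/2}.$$
Insert this bound in
$$E(\eta+F)^{-a}=\Gamma(a)^{-1}\int_0^\infty s^{a-1}e^{-\eta s}Ee^{-sF}ds .$$
The range $s\le1$ contributes $O(1)$. So does the range $s\ge n^{1+\theta}$, because $\eta\ge1/n$. ∎

### 3.2. The resolvent near the origin

Assume $y>0$. Let $Z=(X-\mu_n\mathbf 1\mathbf 1')/a_n$. For $0<\eta\le1$, put $\ell=n\eta$ and
$$G=\begin{pmatrix}\eta I_n&Z\\-Z'&\eta I_p\end{pmatrix}^{-1},\qquad g_v=G_{vv}.$$
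Then $\|G\|\le1/\eta$. The diagonal blocks of $G$ are $R=\eta(ZZ'+\eta^2)^{-1}$ and $\eta(Z'Z+\eta^2)^{-1}$.

Call the indices $v\le n$ side 1, and the others side 2. An index $v$ corresponds to a row or column $\mathbf z_v$ of $Z$, and $E_v$ denotes integration over $\mathbf z_v$. Let $G^{(v)}$ be the matrix obtained when $\mathbf z_v$ is replaced by zero. Let $B^{(v)}$ be its diagonal block on the side opposite to $v$. Schur's formula gives
$$g_v=(\eta+\mathbf z_v'B^{(v)}\mathbf z_v)^{-1}.$$
A rank one change of $Z$ changes $G$ by a matrix of rank at most 2 and norm at most $2/\eta$. The new matrix $G^*$ therefore satisfies
$$\sum_v|g_v-g_v^*|\le4/\eta,\qquad\|G-G^*\|_F^2\le8/\eta^2.\tag{3.6}$$

Write $\langle f\rangle_i=n^{-1}\sum f(g_v)$, the sum being over side $i$. Put $t_i=\langle s\rangle_i$, $u_i=\langle s^\gamma\rangle_i$, $y_1=1$ and $y_2=p/n$. Counting eigenvalues gives
$$t_1=t_2+m/\ell.\tag{3.7}$$

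**Lemma 3.3.** *Fix $K,\epsilon>0$. Let $f$ be either a power $s^a$ with $a>0$, or a Lipschitz function that is eventually constant. There are $\delta,c_0,C,\ell_0>0$ such that, for $\ell\ge\ell_0$ and outside an event of probability $C\ell^{-c_0}$, the inequality $t_1\le K$ implies*
$$\langle\min(s,1)\rangle_i\ge\delta,\tag{3.8}$$
$$\Big|\langle f\rangle_i-y_iE_Sf\big((\eta+u_j^{1/\gamma}S)^{-1}\big)\Big|\le\epsilon,\tag{3.9}$$
*for $\{i,j\}=\{1,2\}$.*

*Proof.* We begin with a simple form of fluctuation averaging; compare [13]. Suppose that $|f|$ and the Lipschitz constant of $f$ are at most $A$. Put $D_v=f(g_v)-E_vf(g_v)$, and define $D_v^{(w)}$ in the same way from $G^{(w)}$.

For $v\ne w$ on the same side, $ED_v^{(w)}D_w=0$. By (3.6), $\sum_{v\ne w}E|D_v-D_v^{(w)}|\le8A/\eta$ for each $w$. Summing over one side, we get
$$E\Big(n^{-1}\sum_vD_v\Big)^2\le20A^2/\ell.\tag{3.10}$$

Suppose $t_1\le K$ and $\ell\ge4$. Every $B^{(v)}$ has trace at most $(K+1)n$ and norm at most $n/\ell$. For $v$ on side $i$, its quantity $u$ from Lemma 3.1 is within $(4/\ell)^\gamma$ of $u_j$, by (3.6) and Jensen's inequality.

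If $f$ is Lipschitz and eventually constant, then $s\mapsto f(1/s)$ is bounded and uniformly continuous on $[0,\infty)$. Lemma 3.1 shows that $E_vf(g_v)$ is within $\epsilon/2$ of the expectation in (3.9), once $\ell$ is large. Now (3.10) gives (3.9). Taking $f=\min(s,1)$ and using $u_j\le K^\gamma$ gives (3.8).

Let $\mathcal E$ be the event that $t_1\le K$ and (3.8) holds. On $\mathcal E$, each $B^{(v)}$ satisfies the hypothesis of Lemma 3.2, with a smaller $\delta$. That hypothesis does not involve $\mathbf z_v$. Hence, for every $a>0$,
$$E_vg_v^a\le C_a\ \text{ on }\mathcal E,\qquad E1_{\mathcal E}\,g_v^a\le C_a.\tag{3.11}$$

Now let $f=s^a$ with $a\ge1$, and put $f_L(s)=f(\min(s,L))$ with $L=\ell^{1/(8a)}$. For $f_L$, the right side of (3.10) is $O(\ell^{-3/4})$. By (3.11), $E1_{\mathcal E}\langle f-f_L\rangle_i\le C/L$. Thus it suffices to evaluate $E_vf_L(g_v)$ on $\mathcal E$.

By (3.11), replacing $L$ there by a large constant causes an arbitrarily small error. The same truncation may be made in the expectation in (3.9), because $u_j\ge\delta$. This reduces (3.9) to the case already proved. For $a<1$, apply this argument to $(s+\epsilon')^a$ with $\epsilon'$ small. ∎

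**Lemma 3.4.** *There is a constant $C_0$, depending only on $\gamma$, such that $\Pr(t_2\le C_0)\to1$ whenever $\ell\to\infty$ and $m/\ell$ is bounded.*

*Proof.* The ratio $(\eta+wS)/(\eta+w)$ lies between $\min(1,S)$ and $\max(1,S)$. Hence, uniformly in $\eta,w>0$,
$$E(\eta+wS)^{-1}\le C\big(E(\eta+wS)^{-\gamma}\big)^{1/\gamma}.$$
Suppose that (3.9) holds with $\epsilon=1$ for $f=s$ and $f=s^\gamma$. If $u_1\le1$, the last inequality gives $t_2\le t_1\le2^{1/\gamma}C+1$. If $u_1>1$, then $t_2\le ES^{-1}+1$. In both cases $t_2\le C_0$, where $C_0\ge1$ does not depend on $K$.

Let $m/\ell\le D$ and take $K=2(C_0+D)$. Apply Lemma 3.3 at all the scales $2^k\eta\le1$. The exceptional probabilities sum to $O(\ell^{-c_0})$.

At the largest scale, $t_1\le2\le K$. If $t_1\le K$ at some scale, then $t_2\le C_0$ there, and (3.7) gives $t_1\le K/2$. Since $\eta t_1$ increases with $\eta$, we get $t_1\le K$ at the next smaller scale. Induction completes the proof. ∎

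### 3.3. The diagonal entries

We prove Theorem 2.2(i). The case $y=0$ follows from $\sum_i(1-p_{ii})\le p$, so let $y>0$.

Fix $\epsilon\in(0,1]$ and take $\eta=\epsilon m/n$. By (3.7) and Lemma 3.4, with probability tending to one,
$$1\le\epsilon t_1\le1+C_0\epsilon .$$
Put $w=u_2^{1/\gamma}/\epsilon$. By (3.9), $\epsilon t_1=E_S(m/n+wS)^{-1}+o_P(1)$. The expectation is continuous and strictly decreasing in $w$. Therefore
$$u_2^{1/\gamma}/\epsilon\to c\quad\text{in probability, as }n\to\infty\text{ and then }\epsilon\to0.\tag{3.12}$$
In the same iterated limit, (3.9) shows that the empirical distribution of the $\epsilon g_i$, $i\le n$, converges to the law of $W_y$.

Let $R^X$ be the block $R$ formed from $X/a_n$, which is a rank one perturbation of $Z$. Then $P\preceq\eta R^X\preceq I$. By (3.6) and (3.7), with probability tending to one,
$$\operatorname{tr}(\eta R^X-P)\le\ell t_2+4\le C_0\epsilon m+4.\tag{3.13}$$
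Consequently $n^{-1}\sum_i|np_{ii}/m-\epsilon g_i|\le C_0\epsilon+8/m$. This proves weak convergence.

For the moments take $\epsilon=1$, so that $np_{ii}/m\le R^X_{ii}$. On $\mathcal E$, the blocks $B^{(v)}$ formed from $X/a_n$ also satisfy the hypothesis of Lemma 3.2, by (3.6). That lemma allows a shift of $\mathbf z$, so (3.11) holds for $R_{ii}^X$. Thus, for every $a>0$,
$$n^{-1}\sum_i(np_{ii}/m)^a=O_P(1).\tag{3.14}$$
This completes the proof of (i). ∎

### 3.4. The power sums

We prove Theorem 2.2(ii). For $y=0$ we have $\kappa_q=1$, and the sum lies between $\sum_ip_{ii}^{2q}$ and $n$. So let $0<y<1$.

Keep $\eta=\epsilon m/n$, which is now bounded away from zero for fixed $\epsilon$. The identity $G+G'=2\eta GG'$ gives $\sum_wG_{vw}^2=g_v/\eta$. Hence
$$I_v:=(\eta/g_v)^q\sum_{j\le n}|G_{vj}|^{2q}\in[0,1].$$
Define $U_i=n^{-1}\sum g_v^\gamma I_v$, summed over side $i$. We will show that $U_1$ and $U_2$ satisfy a closed linear system. Related recursions for off-diagonal entries, on the limiting tree, are used in [1].

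**Step 1: a recursion.** Fix $v$ and condition on everything except $\mathbf z_v=(z_k)$. Put $b_k=G^{(v)}_{kk}$ and $C_{kj}=G^{(v)}_{kj}$, where $k$ lies on the side opposite to $v$ and $j\le n$. For $j\ne v$, the resolvent identity gives $G_{vj}=\pm g_v\sum_kz_kC_{kj}$. We claim that, uniformly in the conditioning,
$$\sum_j\Big|\sum_kz_kC_{kj}\Big|^{2q}=\sum_k|z_k|^{2q}\sum_j|C_{kj}|^{2q}+o_P(1).\tag{3.15}$$

The $2q$-th roots of the two sums are $\eta^{-1}$-Lipschitz in $\mathbf z_v$, and $\|\mathbf z_v\|$ is tight. By (3.1), we may therefore discard the coordinates with $|z_k|\le\delta$ and let $\delta\to0$ at the end.

The number and the sizes of the remaining coordinates are tight. Summing over distinct remaining $k,l$, we have
$$E_v\sum_{k\ne l}\sum_jC_{kj}^2C_{lj}^2\le C_\delta n^{-2}\sum_j\Big(\sum_kC_{kj}^2\Big)^2=O(n^{-1}).$$
In each column $j$, keep only the largest entry in modulus among the remaining rows. The deleted entries are uniformly $o_P(1)$, and each row has Euclidean norm at most $1/\eta$. Since $q>1$, the deletion changes each row by $o_P(1)$ in $\ell^{2q}$. The rows now have disjoint supports, so the two sums agree. This proves (3.15).

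We conclude that
$$I_v=g_v^q\Big(\eta^q1_{\{v\le n\}}+\sum_k(b_kz_k^2)^qI_k^{(v)}\Big)+o_P(1),$$
where $I_k^{(v)}$ is formed from $G^{(v)}$.

**Step 2: taking expectations.** Let $a>0$. By Lemma 3.1 and bounded convergence, $E_vg_v^aI_v$ differs by $o(1)$ from
$$E_v\frac{\eta^q1_{\{v\le n\}}+\sum_k(b_kz_k^2)^qI_k^{(v)}}{(\eta+\sum_kb_kz_k^2)^{a+q}} .$$
Write the reciprocal of the denominator as a Laplace integral, and use independence and (3.2). For $v$ on side $i$ and $\{i,j\}=\{1,2\}$, this yields
$$E_vg_v^aI_v=\frac1{\Gamma(a+q)}\int_0^\infty s^{a+q-1}e^{-\eta s-u_js^\gamma}\big(\eta^q1_{\{i=1\}}+d_qs^{\gamma-q}U_j\big)ds+o(1).\tag{3.16}$$
The integrands are dominated by $Cs^{a-1}(1+s^q)e^{-\eta s}$.

In (3.16) we replaced the values of $u_j,U_j$ formed from $G^{(v)}$ by those formed from $G$. This is allowed by (3.6). Indeed, $g_k^\gamma I_k$ is a bounded, uniformly continuous function of the $k$-th row of $G$, uniformly in $n$: it is at most $g_k^\gamma$, and it is Lipschitz where $g_k$ is bounded below.

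**Step 3: solving the system.** By (3.6) and the Efron–Stein inequality, $\langle f\rangle_i$ has variance $O(1/n)$ for Lipschitz $f$. By uniform approximation, $u_i-Eu_i\to0$ in probability. Pass to a subsequence on which $Eu_i\to\bar u_i$ and $EU_i\to\bar U_i$. Put $r_i=\bar U_i/\bar u_i\in[0,1]$.

With $\eta$ and $y_2$ replaced by their limits, (3.9) gives
$$\bar u_i=\frac{y_i}{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}e^{-\eta s-\bar u_js^\gamma}ds.\tag{3.17}$$
Now let $\epsilon\to0$. By (3.12), $\bar u_2\sim(\epsilon c)^\gamma$. Then (3.17) gives $\bar u_1\sim\epsilon^{-\gamma}J_{\gamma-1}/\Gamma(\gamma)$.

Take expectations in (3.16) with $a=\gamma$, sum over side $i$, and divide by (3.17). Note that $\rho_q=\Gamma(\gamma)d_q/\Gamma(\gamma+q)$. For $i=2$, rescale $s$ by $\bar u_1^{-1/\gamma}$, which makes the term $\eta s$ negligible. For $i=1$, rescale $s$ by $1/\epsilon$. The results are
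$$r_2=\rho_qr_1+o(1),$$
$$J_{\gamma-1}r_1=\frac{\Gamma(\gamma)}{\Gamma(\gamma+q)}(1-y)^qJ_{q+\gamma-1}+\rho_qc^\gamma J_{2\gamma-1}r_2+o(1).$$
Hence
$$d_qr_2\to\frac{\rho_q^2(1-y)^qJ_{q+\gamma-1}}{J_{\gamma-1}-\rho_q^2c^\gamma J_{2\gamma-1}} .$$

Finally, $n^{-1}E\sum_{i,j}|\eta R_{ij}|^{2q}=\eta^qEg_1^qI_1$. By (3.16) with $a=q$, its limit along the subsequence is
$$\frac{(1-y)^q}{\Gamma(2q)}\Big((1-y)^qJ_{2q-1}+c^\gamma J_{q+\gamma-1}d_qr_2\Big)+o(1),$$
which tends to $(1-y)^{2q}\kappa_q$ as $\epsilon\to0$.

**Step 4: passing to $P$.** By (3.6) and (3.13), $\|\eta R-P\|_F^2\le C\epsilon n+C$ with probability tending to one. Both matrices are contractions. Minkowski's inequality therefore gives $n^{-1}E\sum|p_{ij}|^{2q}\to(1-y)^{2q}\kappa_q$.

It remains to prove concentration. Replacing one column of $X$ changes $P$ by a matrix of trace norm at most 2. Hadamard powers of a contraction are contractions. So, for integer $q\ge2$, differentiation along the segment between the two projections shows that $\sum p_{ij}^{2q}$ changes by at most $4q$. By the Efron–Stein inequality, $n^{-1}\sum p_{ij}^{2q}$ has variance $O(1/n)$.

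For real $q>1$, approximate $t^{q-1}$ uniformly on $[0,1]$ by polynomials vanishing at zero, and use $\sum p_{ij}^2\le n$. This proves (ii). ∎

### 3.5. Finitely many residual degrees of freedom

We prove Theorem 2.2(iii). As in Tao and Vu [19], we project a few columns onto the orthogonal complement of the others. Ordinary columns do not become Gaussian under this projection, so we select columns with no large entry. Such columns are used for a different purpose in [5].

Deleting columns of $X$ increases $P$. Hence, when the codimension is fixed, (3.14) gives $n^{-1}\sum(np_{ii})^a=O_P(k_n^a)$ for every sequence $k_n\to\infty$ with $k_n=o(n)$. Since $k_n$ may grow arbitrarily slowly,
$$n^{-1}\sum_i(np_{ii})^a=O_P(1).\tag{3.18}$$
It therefore suffices to prove weak convergence. The limit is rotation invariant, so the choice of basis does not matter.

Fix $k>m+1$ and put $r=k-m$. Choose $\tau_n$ with $n\Pr(|x|>\tau_n)\sim\frac14\log n$. Call a column *light* if all its entries are at most $\tau_n$ in modulus. This has probability $\pi_n=n^{-1/4+o(1)}$.

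Condition the last $r$ columns to be light. The number of light columns changes from $\mathrm{Bin}(p,\pi_n)$ to $r+\mathrm{Bin}(p-r,\pi_n)$, and these laws are $o(1)$ apart in total variation. Given that number, the unordered family of columns has the same law in both models. The kernel depends only on this family, so we may work in the conditioned model.

Let the columns of $Q_k$ be an orthonormal basis of the orthogonal complement of the first $n-k$ columns of $X$. Denote the rows of $Q_k$ by $q_i$. An entry of a light column has variance $s_n^2\asymp\tau_n^2\log n/n$.

Given $Q_k$, the last $r$ columns $\mathbf x_j$ satisfy $Q_k'\mathbf x_j/s_n=\mathbf b+\zeta_j$. Here $\mathbf b$ depends only on $Q_k$, and the $\zeta_j$ are i.i.d. with mean zero and covariance $I_k$. By (3.18), their Lyapunov ratio is at most
$$2\tau_ns_n^{-1}\sum_i\|q_i\|^3=O_P\big((\log n)^{-1/2}\big).$$
We can thus couple the $\zeta_j$, with errors $o_P(1)$, to independent standard normal vectors $\mathbf g_j$ that are independent of $Q_k$.

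Let $\bar{\mathbf g}$ be the average of the $\mathbf g_j$. The span of the $\mathbf b+\mathbf g_j$ is generated by $e=(\mathbf b+\bar{\mathbf g})/\|\mathbf b+\bar{\mathbf g}\|$ and by $r-1$ orthonormal contrasts of the $\mathbf g_j$. These contrasts are independent standard normal vectors, independent of $e$. The variable $\|\mathbf b+\bar{\mathbf g}\|^{-1}$ is tight uniformly in $\mathbf b$. The least singular value of the generators is positive, and its law does not depend on $\mathbf b$. So the coupling moves the span by $o_P(1)$.

The orthogonal complement of this span is a uniformly distributed $m$-dimensional subspace of $e^\perp$. Let the columns of $V$ be an orthonormal basis of $Q_ke^\perp$, and denote the rows of $V$ by $v_i$. Up to $o_P(1)$ in Frobenius norm, an orthonormal basis of $\ker X'$ is then
$$VN(N'N)^{-1/2},$$
where $N$ is a $(k-1)\times m$ standard normal matrix independent of $V$. As $k\to\infty$, this may be replaced by $VN/\sqrt k$, with Frobenius error tending to zero in probability.

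Let $f$ be bounded and 1-Lipschitz on $\mathbb R^m$. The average $n^{-1}\sum_if(\sqrt{n/k}\,N'v_i)$ is $k^{-1/2}$-Lipschitz in $N$. Its conditional variance is therefore at most $1/k$, and its conditional mean is
$$n^{-1}\sum_iE_{\mathbf g}f\big(\sqrt{n/k}\,\|v_i\|\,\mathbf g\big).$$
We have $\|v_i\|\le\|q_i\|$ and $\sum_i(\|q_i\|^2-\|v_i\|^2)=1$. Part (i) holds for arbitrarily slowly growing codimension. Hence the empirical distribution of the $n\|v_i\|^2/k$ converges to the law of $W_1$ as $n\to\infty$ and then $k\to\infty$. The displayed mean thus tends to $Ef(\sqrt{W_1}\,\mathbf g)$, which proves (iii). ∎

### 3.6. Few covariates

We prove Theorem 2.2(iv). Let $\mathbf z_j$ be the $j$-th column of $Z$. By (3.3), $\mathbf 1'\mathbf z_j$ is tight. By Lemma 3.1, $\|\mathbf z_j\|^2$ converges in law to $S$.

Put $\omega_j=\mathbf z_j/\|\mathbf z_j\|$ if $\mathbf z_j\ne0$ and $|\mathbf 1'\mathbf z_j|\le n^{1/4}\|\mathbf z_j\|$. Otherwise put $\omega_j=0$, an event of probability $o(1)$. By exchangeability, $E\omega_1\omega_1'$ has diagonal entries at most $1/n$ and off-diagonal entries $O(n^{-3/2})$. Thus $E(\omega_1'\omega_2)^2=O(1/n)$.

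The matrix $\Omega=(\omega_1,\dots,\omega_p)$ therefore satisfies $E\|\Omega'\Omega-I\|_F^2=o(p)$. The projection onto its column space differs from $H$ by a matrix of norm at most 1 and rank $o_P(p)$. It follows that $\|\Omega\Omega'-H\|_F^2=o_P(p)$. Also,
$$\sum_i(\Omega\Omega')_{ii}^2=\sum_j\|\omega_j\|_4^4+O_P(p^2/n).$$

For i.i.d. nonnegative $A_i$ whose tail is regularly varying with index $-\gamma\in(-1,0)$, it is known that $E[\sum A_i^2/(\sum A_i)^2]\to1-\gamma$; see [3]. Apply this with $A_i=x_{i1}^2$. Since $n\mu_n^2/a_n^2\to0$, we get $E\|\omega_1\|_4^4\to1-\gamma$. The law of large numbers proves (iv). ∎

### 3.7. The proof of Theorems 2.1 and 2.3

*Proof of Theorem 2.1.* By passing to subsequences, we may assume that $m$ is fixed or that $m\to\infty$.

Suppose first that $m$ is fixed. By Theorem 2.2(iii), $n\sum v_i^4\to3EW_1^2=3J_1$, uniformly over unit vectors $v\in\ker X'$. Take $v=\hat\varepsilon/\|\hat\varepsilon\|$.

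It remains to check that $\hat\varepsilon\ne0$ with probability tending to one. By (iii), a basis vector $v$ chosen as a function of $X$ has only $o_P(n)$ zero coordinates. A positive proportion of the $\sigma_i$ are nonzero. The Kolmogorov–Rogozin inequality then gives $\Pr(v'\varepsilon=0)\to0$.

Now let $m\to\infty$, and normalize so that $E\sigma^2=1$. The law of $T$ is unchanged if the $\sigma_i$ are permuted uniformly at random. Take i.i.d. copies $\sigma_i^*$ of $\sigma$, and arrange the $\sigma_i$ in the same order, breaking ties at random. This is a uniform permutation, and after it (B) gives $E|\sigma_i-\sigma_i^*|^4\to0$.

Suppose the coordinates of a vector $e$, independent of $X$, are conditionally independent and centered given the scales. If $\max_jEe_j^4\le\delta$, then
$$E(\|Pe\|_4^4\mid X)\le3\delta\sum_ip_{ii}^2,\qquad E(\|Pe\|_2^2\mid X)\le\sqrt\delta\operatorname{tr}P .$$
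Since $\sum p_{ii}^2=O_P(m^2/n)$, we may replace $\varepsilon_i$ by $\sigma_i^*\xi_i$, and then truncate and recenter. So it suffices to treat bounded i.i.d. errors with mean 0, variance 1 and fourth cumulant $\nu$.

For such errors, $\|P\varepsilon\|_2^2/m\to1$ in probability, and
$$E(\|P\varepsilon\|_4^4\mid X)=3\sum_ip_{ii}^2+\nu\sum_{i,j}p_{ij}^4 .$$
A unit vector $v$ in the range of $P$ has $v_i^2\le p_{ii}$. Splitting at $p_{ii}=m^{3/2}/n$, and using the third moment in Theorem 2.2(i), gives
$$\sum_iv_i^4\le\frac{m^{3/2}}n+\frac n{m^{3/2}}\sum_ip_{ii}^3=o_P(m^2/n).$$
The convex function $\varepsilon\mapsto\|P\varepsilon\|_4$ therefore has Lipschitz constant $o_P((m^2/n)^{1/4})$. Talagrand's inequality yields
$$T+1=\frac n{m^2}\Big(3\sum_ip_{ii}^2+\nu\sum_{i,j}p_{ij}^4\Big)+o_P(1).$$

For $y<1$, apply Theorem 2.2(i) and (ii). For $y=1$ the second sum is negligible, since
$$\sum_{i,j}p_{ij}^4\le\sum_{i,j}p_{ij}^2\,\frac{p_{ii}^2+p_{jj}^2}2=\sum_ip_{ii}^3=O_P(m^3/n^2).$$
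Finally, $J_1=ES^{-2}/(ES^{-1})^2$ when $y=1$, which gives the stated value. ∎

*Proof of Theorem 2.3.* Take $\sigma_i=1$. If $y>0$, then $\lambda=\infty$, and Theorem 2.1 gives $T\to3EW_y^2-1>2$. This settles that case, so let $y=0$.

Put $\mathcal H(s,v)=s^4-6vs^2+3v^2$. Then
$$\sum_i\hat\varepsilon_i^4=\sum_i\mathcal H(\hat\varepsilon_i,p_{ii})+6\sum_ip_{ii}(\hat\varepsilon_i^2-p_{ii})+3\sum_ip_{ii}^2 .$$
Condition on $X$. By the covariance formula for Hermite polynomials, the first sum differs from $\sum\mathcal H(\varepsilon_i,1)$ by a variable with second moment $24(n-\sum p_{ij}^4)\le96p$.

The second sum differs from $\sum(\varepsilon_i^2-1)$ by a centered quadratic form. Its variance is $2\|I-P\operatorname{diag}(p_{ii})P\|_F^2\le4p$. Hence
$$\sum\hat\varepsilon_i^4=\sum\varepsilon_i^4-6p+3\sum h_{ii}^2+O_P(\sqrt p),\qquad\sum\hat\varepsilon_i^2=\sum\varepsilon_i^2-p+O_P(\sqrt p).$$

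Let $T_0$ be the statistic computed from $\varepsilon$ itself, so that $\sqrt n(T_0-2)\to N(0,24)$ in law. A Taylor expansion gives
$$\sqrt n(T-2)=\sqrt n(T_0-2)+\frac3{\sqrt n}\sum_ih_{ii}^2+o_P\Big(1+\frac p{\sqrt n}\Big).$$
If $\lambda=0$, the middle term is at most $3p/\sqrt n\to0$. Otherwise $p\to\infty$, and Theorem 2.2(iv) shows that it equals $(3(1-\gamma)+o_P(1))p/\sqrt n$. The theorem follows. ∎
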